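# Limits of time-independent quantum walks for best-arm identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum spatial best-arm identification (QSBAI) looks for the best arm of a graph bandit by repeating one quantum-walk operator and measuring once. On a complete graph with $n$ arms whose winning probabilities are bounded away from zero, it succeeds with probability only $O(1/n)$. We determine how far this can be improved while the walk remains time-independent. For arms whose reward is a single qubit, we allow any graph, unitary and measurement, and limit only the number $k$ of walker states, called slots, in which each arm is pulled. For a fixed known gap of at most $1/2$, the best worst-case success probability within $\sqrt n$ steps is $\Theta(n^{-1/(4k)})$. A classical controller that runs such walks adaptively needs $\Theta(n^{1/2+1/(4k)})$ steps in total to identify the best arm with bounded error. We also treat instances in which the best arm lies above $1/2$ and all others lie below it, by a margin $\Delta\geq 1/\mathrm{poly}(n)$. There, $\Theta(\log n\,\log(1/\Delta))$ slots are necessary and sufficient for one walk to succeed with constant probability in $O(\sqrt n/\Delta)$ steps. The walks attaining these bounds run on a star. For QSBAI itself, on every graph of average degree $o(\log n)$, the worst-case peak success probability over the first $n^{0.99}$ steps tends to zero.

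## I. Introduction

The *multi-armed bandit* is a basic model of learning from random feedback. An agent faces $n$ arms, and arm $v$ pays a unit reward with an unknown probability $q_v$. In *best-arm identification* (BAI), the agent must name the arm $v^*$ with the largest winning probability [1]. In a *graph bandit*, the arms occupy the vertices of a graph along which the agent travels [2].

Quantum algorithms solve BAI with quadratically fewer pulls than classical ones. Casalé et al. [3] applied amplitude amplification to the problem, and Wang et al. [4] found its query complexity up to logarithmic factors. When the two best arms differ by $\Delta$, the worst-case complexity is $\Theta(\sqrt n/\Delta)$ [4,5]. The optimal algorithms follow a schedule, in which the operation applied changes from step to step.

Yamagami et al. [6] proposed a much simpler design for graph bandits, *quantum spatial best-arm identification* (QSBAI). A single operator, derived from Szegedy's walk [7], is repeated, and the position of the walker is then measured. They solved this walk on complete and complete bipartite graphs. On the complete graph, their formula shows that the probability of recommending the best arm never exceeds $q_{v^*}/\sum_v q_v$. They list arbitrary graphs, weighted self-loops and better choices of the measurement time as directions for further work.

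These modifications all keep the walk time-independent. We therefore ask what the best time-independent walk can do. The answer is governed by the number $k$ of walker states in which a given arm is pulled, which we call *slots*. For one-qubit rewards, we prove the following.

- For a fixed gap $\Delta\le 1/2$, the optimal worst-case recommendation probability within $T\le\sqrt n$ steps is $\Theta(T^{2-1/(2k)}/n)$.
- For such a gap, bounded-error BAI costs $\Theta(n^{1/2+1/(4k)})$ steps when the walk may be measured, redesigned and restarted freely. Thus no constant number of slots gives the full quadratic speedup.
- If $1/2$ separates the best arm from the others with margin $\Delta\ge1/\mathrm{poly}(n)$, a single walk needs exactly $\Theta(\log n\log(1/\Delta))$ slots to succeed with constant probability in $O(\sqrt n/\Delta)$ steps.

The impossibility results hold on all graphs, and the matching constructions use the complete bipartite graph $K_{1,n}$.

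Several earlier results concern related obstructions. Particular search algorithms are known to be sensitive to phase errors and static disorder [8,9]. Allen et al. [10] showed that fixed unknown phases destroy the speedup of any search algorithm that lacks the inverse oracle. Li [11] proved lower bounds for spatial search that come from the cost of movement. Our bounds hold with the inverse available and movement free.

The closest classical work is the theory of time-invariant finite-memory tests of Hellman and Cover [12], in which resolving a bias $\Delta$ takes order $1/\Delta$ states. Aaronson and Drucker [13] showed that quantum automata escape this bound when the two biases are known exactly. The closest construction to ours is the purifier of Belovs and Jeffery [14]. It resolves a margin $\Delta$ to accuracy $1/n$ with a counter of $O(\log(1/\Delta)+\log\log n)$ qubits. Our slot register has $\log_2\log(1/\Delta)+\log_2\log n+O(1)$ qubits, although for a narrower class of oracles.

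Our constructions borrow the catalyst idea of transducers [15], the resonance picture of search [16], and classical rational filters [17,18]. The product of two logarithms is familiar from Zolotarev's problem in rational approximation, and Lemma 1 below is a variant of the potential-theoretic estimates used there [19]. The main new step is to transfer such an estimate to an arbitrary walk, whose initial state may contain many frequencies.

Section II defines the model and places QSBAI in it. Sections III and IV state the limits and the matching constructions. Section V discusses what remains open, and Sec. VI concludes. The proofs of the theorems are in the appendices.

## II. Time-independent quantum walks for bandits

### A. Problem setting

Let $V$ be a set of $n\ge2$ arms, and write $q_v=\sin^2\theta_v$ with $\theta_v\in[0,\pi/2]$. An instance has *gap* $\Delta$ if $q_{v^*}-q_u\ge\Delta$ for all $u\ne v^*$. It is *$\Delta$-separated* if

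$$q_{v^*}\ge\tfrac12+\Delta,\qquad q_u\le\tfrac12-\Delta\quad(u\ne v^*).$$

As in the examples of Ref. [6], the environment has two states, so a reward is a qubit with basis $|\mathrm{lose}\rangle,|\mathrm{win}\rangle$. Let $\mathsf R(\theta)$ be the rotation of this qubit by the angle $\theta$, and let $Z=\mathrm{diag}(1,-1)$. The reward state of arm $v$ is $|\phi_v\rangle=\mathsf R(\theta_v)|\mathrm{lose}\rangle$. A *pull* applies the amplitude-amplification operator

$$(2|\phi_v\rangle\langle\phi_v|-I)Z=\mathsf R(2\theta_v).$$

Conjugation by $Z$ gives its inverse.

Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. In particular, they do not depend on $k$.

### B. Walks with $k$ slots

A *walk with $k$ slots* acts on

$$\mathcal H=\mathcal H_0\oplus\bigoplus_{v\in V}\mathcal H_v,\qquad \mathcal H_v=\mathbb C^k\otimes\mathbb C^2 .$$

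The space $\mathcal H_0$, in which no arm is pulled, may have any finite dimension. The walk is specified by a unit vector $\Phi$, a unitary $W$ and a measurement $(E_v)_{v\in V}$, none of which depends on the instance. Its time evolution operator and recommendation probability are

$$U=W\Big(I\oplus\bigoplus_v I_k\otimes\mathsf R(2\theta_v)\Big),\qquad P_t(v)=\langle U^t\Phi|E_v|U^t\Phi\rangle .\tag{1}$$

The walk may be drawn at random, independently of the instance, in which case $P_t$ includes this average. We do not require $W$ to respect any graph, so a bound for this model holds under every spatial constraint.

A change of variable will be useful. Put $x_v=\tan(\theta_v-\pi/4)\in[-1,1]$, so that

$$q_v=\frac12+\frac{x_v}{1+x_v^2}.\tag{2}$$

This map is increasing and 1-Lipschitz. For a Hermitian $H$, let $\mathcal C(H)=(I+iH)(I-iH)^{-1}$. Write $\mathsf R(\theta)=e^{i\theta Y}$, where $Y$ has eigenvalues $\pm1$. Then $\mathsf R(2\theta_v)=\mathsf R(\pi/2)\,\mathcal C(x_vY)$. After the fixed rotation is absorbed into $W$, Eq. (1) becomes

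$$U=U_x=W\mathcal C(X),\qquad X=0\oplus\bigoplus_v x_v(I_k\otimes Y).\tag{3}$$

### C. QSBAI as a special case

On a symmetric digraph $(V,A)$, a state of QSBAI consists of an arc $(u,v)$ and one reward qubit for each endpoint. The initial state is

$$|A|^{-1/2}\sum_{(u,v)\in A}|u,v\rangle|\phi_u\rangle|\phi_v\rangle .$$

A step first applies $Z$ to the qubit of the terminus. For each terminus $v$, it then reflects about $\deg(v)^{-1/2}\sum_u|u,v\rangle|\phi_u\rangle$, leaving the qubit of the terminus alone. Finally, it reverses the arc and swaps the qubits.

Change basis on each arc $(u,v)$ by $\mathsf R(\theta_u)\otimes\mathsf R(\theta_v)$. This preserves the position measurement and the reversal, and it makes the initial state and the reflections independent of the instance. The operator $Z$ becomes

$$\mathsf R(\theta_v)^\dagger Z\,\mathsf R(\theta_v)=Z\,\mathsf R(2\theta_v).$$

Hence QSBAI has the form (1), with $2\deg(v)$ slots for arm $v$. Unused slots can be added to make their number equal for all arms. The same argument applies with edge weights and self-loops.

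## III. Limits on arbitrary graphs

The measurement time in Ref. [6] is chosen with knowledge of the instance. Our first theorem covers this freedom.

**Theorem 1.** *Consider any walk with $k$ slots.*

*(a) For every integer $1\le T\le n$, there is a $\frac14$-separated instance on which*

$$\max_{t\le T}P_t(v^*)\le C\min\left\{\frac{T^{2-1/(2k)}}{n},\ \Big(\frac Tn\Big)^{1/(2k)}\right\}.\tag{4}$$

*(b) Let $0<a<1$ and $0<\Delta\le\frac14$. For every $t\le(n/\Delta)^{1-a}$, there is a $\Delta$-separated instance on which*

$$P_t(v^*)\le\frac{C_a\,k}{\log n\,\log(1/\Delta)}+4n^{-a},\tag{5}$$

*where $C_a$ depends only on $a$. There is also a $\Delta$-separated instance on which $\max_{t\le n^{1-a}}P_t(v^*)$ obeys the same bound.*

The proof is given in Appendix A. Informally, a time-independent walk finds an arm by resonating with it. At each frequency, the response of arm $v$ is a rational function of $x_v$ of degree at most $2k$. This function is small for typical bad arms, because $n$ of them share one unit of probability. A function of low degree can then be large for only a small set of values of $x_{v^*}$.

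**Corollary 1.** *On any graph of average degree $d=|A|/n$, with any edge weights and self-loops, and for any $1\le T\le n$, there is a $\frac14$-separated instance on which QSBAI satisfies*

$$\max_{t\le T}P_t(v^*)\le C(T/n)^{1/(8d)}.$$

Indeed, at least half of the vertices have degree at most $2d$. Set $q_u=0$ at all other vertices, and apply Theorem 1(a) to the remaining arms with $k=\lfloor4d\rfloor$. The cases $T>n/2$ and $n<4$ are absorbed into $C$. For $d=o(\log n)$ and $T\le n^{0.99}$, the bound tends to zero.

One might hope to avoid these limits by measuring and retuning the walk. A *protocol with $k$ slots* consists of successive runs. Before each run, a classical controller uses random bits and all earlier outcomes to choose a walk with $k$ slots, a length $t\ge1$, and a measurement with finitely many outcomes. Only classical information is kept between runs. The *cost* is the largest possible total length of the runs.

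**Theorem 2.** *A protocol with $k$ slots that identifies the best arm with probability at least $2/3$ on every $\frac14$-separated instance has cost at least $c\,n^{1/2+1/(4k)}$.*

The proof is given in Appendix B. Time-independence is essential here. Grover's algorithm combined with error reduction by quantum signal processing [14, Theorem 1.4] solves these instances with $O(1)$ slots in $O(\sqrt n\log n)$ time-dependent steps.

## IV. Matching walks on a complete bipartite graph

We place the arms on the leaves of the star $K_{1,n}$. The space $\mathcal H_0$ has one state $|0\rangle$ at the center and one state $|v\rangle$ on each edge, so the total dimension is $(2k+1)n+1$. As in Szegedy's bipartite walk, a step has two local parts. Each leaf acts on its edge and its slots, and then the center acts on $|0\rangle$ and the edges.

**Theorem 3.** *For all $n$, $k$ and $0<\Delta\le1$, there are a randomly chosen walk with $k$ slots on the star and a time $t=O(\sqrt n/\Delta)$ such that every instance with gap $\Delta$ satisfies*

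$$P_t(v^*)\ge c\,\Delta\,n^{-1/(4k)}.\tag{6}$$

*Moreover, a protocol with $k$ slots identifies the best arm of every such instance with probability at least $2/3$ at cost*

$$O\big(\Delta^{-2}n^{1/2+1/(4k)}+\Delta^{-3}n^{1/(4k)}\log n\big).$$

The proof is given in Appendix C. For a fixed gap $\Delta\le1/2$, this matches Theorem 2 up to a constant factor, uniformly in $k$.

It also matches Eq. (4) for every $T\le\sqrt n$. Run the walk on a random subset of $n'=\Theta(T^2)$ arms, with the constant chosen so that it ends by time $T$. If $T$ is too small for this, guess an arm at random. The success probability is at least of order $(n'/n)\,n'^{-1/(4k)}=\Theta(T^{2-1/(2k)}/n)$.

**Theorem 4.** *For all $n$ and $0<\Delta\le\frac14$, there are an explicit walk on the star with $k=O(\log n\log(1/\Delta))$ slots and a time $t=O(\sqrt n/\Delta)$ such that $P_t(v^*)\ge0.99$ on every $\Delta$-separated instance.*

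The proof is given in Appendix D. Suppose $\Delta\ge n^{-b}$ for a fixed $b$. For large $n$, any time $O(\sqrt n/\Delta)$ is then at most $(n/\Delta)^{1-a}$ with $a=1/(4+4b)$. Theorem 1(b) therefore shows that the number of slots is optimal up to a constant factor.

In both theorems, the measurement time depends only on $n$ and $\Delta$. No knowledge of the mean winning probability is needed.

For comparison, the following table lists worst-case values over instances with gap $1/2$.

| Walk | Success probability within $\sqrt n$ steps | Optimal protocol cost |
|---|---|---|
| QSBAI on the complete graph [6] | $\Theta(n^{-1})$ | – |
| Best walk with one slot | $\Theta(n^{-1/4})$ | $\Theta(n^{3/4})$ |
| Best walk with two slots | $\Theta(n^{-1/8})$ | $\Theta(n^{5/8})$ |
| Best walk with $\lceil\log n\rceil$ slots | $\Theta(1)$ | $\Theta(n^{1/2})$ |

The constructions transfer to the graphs studied in Ref. [6]. On a complete graph with self-loops, any vertex can serve as the center. On a complete bipartite graph, one can search a randomly chosen side from a vertex of the other side, losing a factor of two in success probability.

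## V. Discussions

Our constructions use the fact that a reward is a single qubit. We have not extended them to environments with further unknown states, which the purifier of Ref. [14] does handle. We also count walk steps, and not the gates needed to implement $W$.

Corollary 1 gives no information on graphs of average degree $\Omega(\log n)$. It does not decide whether QSBAI can make use of the many slots that a dense graph provides.

Some restriction on time is necessary when the peak probability is considered. A walker that moves deterministically around a cycle has peak probability one within $n$ steps. We do not know whether Eq. (4) is tight for $\sqrt n\ll T\ll n$.

The dependence on $\Delta$ is determined here only for separated instances. Without a known threshold, Theorem 1(b) still applies, but more slots may be needed.

Finally, an evolution of period $p$ with $k$ slots becomes time-independent with $pk$ slots once a cyclic counter is added. Our bounds therefore also constrain algorithms that repeat a fixed circuit containing $p$ pulls.

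## VI. Conclusions

We have quantified the cost of the time-independent design behind QSBAI for one-qubit rewards. At a fixed gap, walks with $k$ slots identify the best arm in $\Theta(n^{1/2+1/(4k)})$ total steps. With $k$ held fixed, no choice of graph, weights, measurement time or restart rule improves this order. For separated instances with at least inverse-polynomial margin, $\Theta(\log n\log(1/\Delta))$ slots are what one walk needs to reach the optimal quantum running time.

## Appendix A: Proof of Theorem 1

Put $r=2k$, and let $\Pi_v$ be the projector onto $\mathcal H_v$. Integrals in $z$ are taken over the unit circle with its uniform probability measure.

We use the Carleson–Hunt inequality [20]: for every square-summable sequence $(c_j)_{j\in\mathbb Z}$,

$$\int\sup_{l\le l'}\Big\|\sum_{j=l}^{l'}c_jz^j\Big\|^2dz\le C\sum_j\|c_j\|^2 .\tag{A1}$$

The version for vectors follows from the scalar one by summing over coordinates.

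### 1. An inequality for rational functions

For a vector-valued function $h$ and $y>0$, define the geometric mean of $\|h\|$ near $-y$:

$$h^\flat(y)=\exp\Big(2\int_{-1/4}^{1/4}\log\|h(-ye^\tau)\|\,d\tau\Big).$$

**Lemma 1.** *Let $h=h_1/h_0$, where $h_1\not\equiv0$ is a vector-valued polynomial and $h_0$ is a scalar polynomial without real zeros, both of degree at most $r$. For $K>1$, the set $\{y>0:\|h(y)\|>Kh^\flat(y)\}$ has measure at most $C_0/(K^{1/r}-1)$ with respect to $dy/y$. Here $C_0$ is an absolute constant.*

*Proof.* We show that every set $S\subset(0,\infty)$ of measure $\lambda\in(0,\infty)$ satisfies

$$\frac1\lambda\int_S\log\frac{\|h(y)\|}{h^\flat(y)}\,\frac{dy}y\le r\log\Big(1+\frac{C_0}\lambda\Big).\tag{A2}$$

Applying this to the subsets of finite measure of the set in the lemma gives the result.

Suppose first that $h$ is scalar, and put

$$\varphi(\zeta)=\log|1-\zeta|-2\int_{-1/4}^{1/4}\log|e^\tau+\zeta|\,d\tau .$$

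The logarithm on the left of Eq. (A2) is the sum of $\varphi(\zeta/y)$ over the zeros $\zeta$ of $h_1$, minus the same sum over the zeros of $h_0$. With $m(u)=\min\{u,1/u\}$, there is an absolute constant $C_1$ such that

$$\varphi(\zeta)\le C_1m(|\zeta|),\qquad-\varphi(\zeta)\le C_1m(|\zeta|)+\log^+\frac1{|\log|\zeta||}.\tag{A3}$$

To see this, consider three ranges.

- For $|\zeta|\le1/2$, we have $\log|1-\zeta|=O(|\zeta|)$ and $\log|e^\tau+\zeta|=\tau+O(|\zeta|)$, and $\tau$ integrates to zero.
- For $|\zeta|\ge2$, both logarithms equal $\log|\zeta|+O(1/|\zeta|)$.
- In between, the integral is uniformly bounded, and $\frac12|\log|\zeta||\le|1-\zeta|\le3$.

The integral of $m(|\zeta|/y)$ over $S$ is at most $\min\{\lambda,2\}$. The integral of the last term of Eq. (A3) is at most $\int_{-\lambda/2}^{\lambda/2}\log^+(1/|u|)\,du$. This equals $\lambda\log(2e/\lambda)$ for $\lambda\le2$, and $2$ otherwise.

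Hence the left side of Eq. (A2) is at most $r[2C_1+\log(2e/\lambda)]$ for $\lambda\le2$, and at most $r(4C_1+2)/\lambda$ for $\lambda\ge2$. Both bounds imply Eq. (A2) when $C_0$ is large enough.

For vector-valued $h$, apply Eq. (A2) to $\langle\xi|h\rangle$ and average over a uniformly random unit vector $\xi$. Whenever $h(y)\neq0$, the variable $\log|\langle\xi|h(y)\rangle|-\log\|h(y)\|$ is integrable, with a law independent of $y$. Its mean therefore cancels in Eq. (A2). ∎

### 2. Changing one arm

Fix $\Lambda\ge1$ and $0<s\le1$. Define two distributions:

- $\nu_-$ is the law of $-se^{-u}$, with $u$ uniform on $[0,\Lambda]$;
- $\nu_+$ is the law of $se^{-u}$, with $u$ uniform on $[\frac14,\Lambda-\frac14]$.

Write $x^{v\to y}$ for the vector $x$ with $x_v$ replaced by $y$. For a fixed walk and an integer $T\ge1$, put $\rho=e^{-1/T}$ and

$$m_v(x)=\frac1T\sum_{j\in\mathbb Z}\rho^{2|j|}\|\Pi_vU_x^j\Phi\|^2 .$$

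Then

$$\sum_vm_v(x)\le\frac{\coth(1/T)}T\le2.\tag{A4}$$

The exceptional set in the next lemma is needed only in Appendix B.

**Lemma 2.** *Fix $v$, a vector $x\in[-s,s]^V$, and a set $\mathcal E$ with $\nu_-(\mathcal E)\le1/(2\Lambda\log5T)$. Put*

$$M=m_v(x)+\int_{\mathcal E^c}m_v(x^{v\to y})\,d\nu_-(y),$$

$$D=\int\max_{0\le t\le T}\|U_{x^{v\to y}}^t\Phi-U_x^t\Phi\|^2\,d\nu_+(y).$$

*For every $K>1$,*

$$D\le C\Big(\frac r{\Lambda\log K}+K\Lambda sTM\Big).\tag{A5}$$

*If $\Lambda=s=1$, then also*

$$D\le C\min\{T^{2-1/r}M,\ (TM)^{1/r}\}.\tag{A6}$$

*Proof.* For $|y|\le s$, write $U=U_x$, $U'=U_{x^{v\to y}}$, $\psi_t=U^t\Phi$ and $\psi'_t=U'^t\Phi$. Primes always refer to $U'$. The operator $J=U^\dagger U'-I$ satisfies $J=\Pi_vJ\Pi_v$ and $\|J\|\le\min\{2,4s\}$.

*Step 1: resolvents.* For $w=\rho z$, define

$$R_1=(I-wU)^{-1},\qquad R_2=(U-\bar w)^{-1}=U^\dagger R_1^\dagger,$$

$$f(z)=\max_{i\in\{1,2\},\ 0\le t\le T}\|\Pi_vR_i\psi_t\|,\qquad g_i(z,y)=\|\Pi_vR_i'\Phi\| .$$

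All these resolvents have norm at most $1/(1-\rho)\le2T$. The identities $R_1'-R_1=wR_1'UJR_1$ and $R_2'-R_2=-R_2'UJR_2$ give

$$g_i\le5Tf.\tag{A7}$$

Moreover,

$$R_1\psi_t=w^{-t}\sum_{j\ge t}w^j\psi_j,\qquad R_2\psi_t=\bar w^{\,t-1}\sum_{j<t}\bar w^{-j}\psi_j .$$

For $0\le t\le T$, the prefactors have modulus at most $e$. Also, $\rho^{-j}\le e^2\rho^{|j|}$ for $j<T$. Equation (A1) and Parseval's identity now yield, respectively,

$$\int f^2dz\le CT\,m_v(x),\qquad\int g_i^2\,dz\le CT\,m_v(x^{v\to y}).\tag{A8}$$

*Step 2: a bound on the distance.* Consider the Poisson kernel

$$\mathcal P(z)=\sum_{j\in\mathbb Z}\rho^{|j|}z^jU^j=R_1+\bar wR_2 .$$

It is positive, commutes with $U$, and integrates to $I$. Thus $\mu(z)=\langle\Phi|\mathcal P|\Phi\rangle$ and its counterpart $\mu'(z)$ are probability densities. Put $e_t(z)=\langle\psi_t|\mathcal P'-\mathcal P|\Phi\rangle$. The resolvent identities, with their factors in the opposite order, give

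$$e_t=w\langle R_2\psi_t|JR_1'\Phi\rangle-\bar w\langle R_1\psi_t|JR_2'\Phi\rangle .$$

Therefore $|e_t|\le\hat e:=4sf(g_1+g_2)$ for $0\le t\le T$. Define

$$B=\{z:\hat e>\mu\},\qquad\beta=\int\min\{\mu,\hat e\}\,dz=\int_B\mu+\int_{B^c}\hat e .$$

Since $e_0=\mu'-\mu$ integrates to zero,

$$\int_B\mu'=\int_B\mu-\int_{B^c}e_0\le\beta .$$

Let $d=\psi_t'-\psi_t$. Substitute $\psi_t=\psi'_t-d$ in the term of $e_t$ that contains $\mathcal P'$. The Cauchy–Schwarz inequality then gives

$$|e_t|\le\mu+\mu'+\sqrt{\langle d|\mathcal P'|d\rangle\,\mu'} .$$

We use this on $B$ and the bound $|e_t|\le\hat e$ on $B^c$:

$$\tfrac12\|d\|^2\le|\langle\psi_t|d\rangle|=\rho^{-t}\Big|\int z^{-t}e_t\,dz\Big|\le e\big(2\beta+\|d\|\sqrt\beta\big).$$

Solving the quadratic inequality, we obtain

$$\max_{0\le t\le T}\|\psi_t'-\psi_t\|^2\le49\beta\le49\sum_{i=1}^2\int\min\{\mu,\,4sfg_i\}\,dz.\tag{A9}$$

*Step 3: dependence on $y$.* Fix $z$, and note that $\mu$ and $f$ do not depend on $y$. By Eq. (3), $R_i'=(I-iX')N_i^{-1}$, where

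$$N_1=(I-iX')-wW(I+iX'),\qquad N_2=W(I+iX')-\bar w(I-iX').$$

Both matrices are invertible for real $y$. For any vector $\xi$,

$$\langle\xi|R_i'\Phi\rangle=-\frac1{\det N_i}\det\begin{pmatrix}N_i&\Phi\\ \xi^\dagger(I-iX')&0\end{pmatrix}.$$

In each determinant, $y$ enters affinely and only in the $r$ columns belonging to $\mathcal H_v$. Hence $h(y)=\Pi_vR_i'\Phi$ satisfies the hypotheses of Lemma 1, unless it vanishes identically and contributes nothing.

Put $\bar g_i=f+\int_{\mathcal E^c}g_i\,d\nu_-$. For $y$ in the support of $\nu_+$, the averaging measure in $h^\flat(y)$ is at most $2\Lambda\nu_-$. Using Eq. (A7) on $\mathcal E$, and then Jensen's inequality, gives

$$h^\flat(y)\le(5T)^{2\Lambda\nu_-(\mathcal E)}\cdot2\Lambda\bar g_i\le2e\Lambda\bar g_i .$$

The density of $\nu_+$ with respect to $dy/y$ is at most $2/\Lambda$. By Lemma 1, $g_i(z,y)$ with $y\sim\nu_+$ is therefore stochastically dominated by $2e\Lambda\bar g_i\mathbf K$, where $\mathbf K\ge1$ is a random variable with

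$$\Pr[\mathbf K>K]=\min\Big\{1,\frac{2C_0}{\Lambda(K^{1/r}-1)}\Big\}\qquad(K>1).$$

*Step 4: integration.* Equations (A7) and (A9) now imply

$$D\le C\sum_i\mathbb E\int\min\{\mu,\ Tf^2,\ \mathbf K\Lambda sf\bar g_i\}\,dz .$$

By Eq. (A8), both $\int f^2dz$ and $\int f\bar g_i\,dz$ are at most $CTM$. The integral of a minimum is at most the minimum of the integrals, so

$$D\le C\,\mathbb E\min\{1,\ T^2M,\ \mathbf K\Lambda sTM\}.\tag{A10}$$

Splitting according to whether $\mathbf K>K$, and using $K^{1/r}-1\ge(\log K)/r$, proves Eq. (A5).

For Eq. (A6), note that $\Pr[\mathbf K>K]\le CK^{-1/r}$ for all $K>0$. As $r\ge2$, every $\epsilon>0$ satisfies

$$\mathbb E\min\{1,\epsilon\mathbf K\}\le C\int_0^1(\epsilon/u)^{1/r}du\le2C\epsilon^{1/r}.$$

Apply this to the last two entries of the minimum in Eq. (A10) with $\epsilon=1/T$. Then apply it to the first and last entries with $\epsilon=TM$. ∎

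### 3. The hard instances

Choose $v$ uniformly, $x\sim\nu_-^{\otimes V}$ and $y\sim\nu_+$, all independently. The instance $x^{v\to y}$ has best arm $v$. We bound the success probability on average over this distribution, so the walk may be assumed deterministic.

Take $\mathcal E=\emptyset$. Resampling $x_v$ from $\nu_-$ preserves the law of $(v,x)$, so Eq. (A4) gives $\mathbb EM\le4/n$. Also,

$$\langle\psi_t'|E_v|\psi_t'\rangle\le2\langle\psi_t|E_v|\psi_t\rangle+2\|\psi_t'-\psi_t\|^2,$$

and the first term has mean $2/n$. For any set of times $\mathcal T\subset\{0,\dots,T\}$, it follows that

$$\mathbb E\max_{t\in\mathcal T}P_t(v^*)\le\frac{2|\mathcal T|}n+2\,\mathbb ED.\tag{A11}$$

For part (a), take $\Lambda=s=1$. All parameters have modulus at least $1/e$, so the instance is $\frac14$-separated by Eq. (2). Equations (A6) and (A11), with Jensen's inequality, give Eq. (4). The term $2(T+1)/n$ is absorbed because $T/n$ is at most both entries of the minimum.

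For part (b), let $\delta\in(0,1)$ solve $\delta/(1+\delta^2)=\Delta$. Then $\Delta\le\delta\le2\Delta$ and $\delta<1/e$. Take

$$\Lambda=\max\Big\{1,\frac a2\log\frac1\delta\Big\},\quad s=\delta e^\Lambda,\quad T=\lfloor(n/\Delta)^{1-a}\rfloor,\quad K=n^{a/2}.$$

We have $s\le\min\{1,e\delta^{1-a/2}\}$, and the instance is $\Delta$-separated. Equation (A5) gives

$$\mathbb ED\le C\Big(\frac{k}{a^2\log n\log(1/\Delta)}+\Lambda\Big(\frac\Delta n\Big)^{a/2}\Big)\le\frac{C_ak}{\log n\log(1/\Delta)} .$$

Apply Eq. (A11) with $\mathcal T=\{t\}$ or $\mathcal T=\{0,\dots,\lfloor n^{1-a}\rfloor\}$. This proves both assertions. ∎

## Appendix B: Proof of Theorem 2

Let $Q$ be the cost. A successful protocol makes at least one run, so we may assume that $n$ exceeds an absolute constant. We may also assume $Q\le n^{3/4}$, since otherwise the claim holds.

Use the distribution of Appendix A with $\Lambda=s=1$. Fix the controller's random bits so that its average success probability is still at least $2/3$. The protocol is now a finite tree. A node $\alpha$ is a history of outcomes, reached with probability $p_x(\alpha)$. At an internal node, the next run has length $t_\alpha$. We also write $p_x$ for the law of the full transcript, and $\mathrm{TV}$ for total variation distance.

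*Step 1: the controller learns little about a bad arm.* Let $x'=x^{v\to y}$ with $y\sim\nu_-$. By deferring measurements, the protocol becomes a unitary algorithm with $Q$ queries. Let $\Psi_j$ and $\Psi_j'$ be its states before query $j+1$ on inputs $x$ and $x'$, and let $\Psi_Q,\Psi'_Q$ be its final states.

As in the usual adversary argument [21], a query changes their inner product by at most $2\|\Pi_v\Psi_j\|\|\Pi_v\Psi_j'\|$. Thus

$$|1-\langle\Psi_Q|\Psi_Q'\rangle|\le\sum_{j<Q}\big(\|\Pi_v\Psi_j\|^2+\|\Pi_v\Psi_j'\|^2\big).$$

The pairs $(v,x)$ and $(v,x')$ have the same law, so the right side has mean at most $2Q/n$. Consequently,

$$\mathbb E\,\mathrm{TV}(p_x,p_{x'})\le\mathbb E\|\Psi_Q-\Psi'_Q\|\le2\sqrt{Q/n}.$$

For fixed $(v,x)$, put

$$\mathcal E_\alpha=\{y:p_{x^{v\to y}}(\alpha)<p_x(\alpha)/2\}.$$

Call $\alpha$ *exposed* if $\nu_-(\mathcal E_\alpha)>1/(2\log5Q)$.

For fixed $y$, let $\mathcal A$ be the event that the transcript visits a node $\alpha$ with $y\in\mathcal E_\alpha$. Decomposing by the first such node gives $p_{x'}(\mathcal A)\le p_x(\mathcal A)/2$. Hence $p_x(\mathcal A)\le2\,\mathrm{TV}(p_x,p_{x'})$. By Markov's inequality, the probability under $p_x$ of visiting an exposed node, averaged over $(v,x)$, is at most

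$$8\log(5Q)\sqrt{Q/n}=o(1).\tag{B1}$$

*Step 2: each run reveals little about a good arm.* Now let $y\sim\nu_+$. Let $D_\alpha$ be the squared distance between the final states of the run at $\alpha$ on inputs $x$ and $x^{v\to y}$.

If $\alpha$ is not exposed, Lemma 2 applies with $T=t_\alpha$ and $\mathcal E=\mathcal E_\alpha$. Denote its quantities by $m_v^\alpha$ and $M_\alpha$. For all $t\ge1$ and $M\ge0$,

$$\min\{t^{2-1/r}M,\ (tM)^{1/r}\}\le n^{-1/2-1/(2r)}\,t\,(1+nM).$$

For $t\le\sqrt n$, this follows from the first entry. For $t\ge\sqrt n$, it follows from $(tM)^{1/r}\le n^{-1/(2r)}(1+\sqrt n\,tM)$.

For $y'\notin\mathcal E_\alpha$, we have $p_x(\alpha)\le2p_{x^{v\to y'}}(\alpha)$. The invariance of the law of $(v,x)$ under resampling, together with Eq. (A4), therefore gives

$$\mathbb E\sum_\alpha p_x(\alpha)t_\alpha M_\alpha\le3\,\mathbb E\sum_\alpha p_x(\alpha)t_\alpha m_v^\alpha(x)\le\frac{6Q}n .$$

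Here we used $\sum_\alpha p_x(\alpha)t_\alpha\le Q$. Combining these bounds with Eq. (A6) yields

$$\mathbb E\sum_{\alpha\text{ not exposed}}p_x(\alpha)D_\alpha\le CQ\,n^{-1/2-1/(2r)}.\tag{B2}$$

*Step 3: combining the runs.* For fixed $(v,x,y)$, truncate the tree as follows. Abort at a node $\alpha$ if it is exposed, or if the sum of the values $D$ along the path to $\alpha$, including $D_\alpha$, exceeds $1/100$. By Eqs. (B1) and (B2), the mean probability of aborting on input $x$ is at most $o(1)+CQn^{-1/2-1/(2r)}$.

The two outcome distributions of the run at $\alpha$ have affinity $\sum_o\sqrt{p(o)p'(o)}$ at least the modulus of the overlap of the two states. This is at least $1-D_\alpha/2$. By induction from the leaves, the two laws of the truncated transcript have affinity at least $1-1/200$. Their total variation distance is thus at most $1/10$.

On input $x$, the protocol recommends the independent uniform arm $v$ with probability $1/n$. Consider the event that it neither aborts nor recommends $v$. Comparing the probability of this event on the two inputs gives

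$$\frac23\le\frac1n+\frac1{10}+o(1)+CQ\,n^{-1/2-1/(2r)} .$$

The term $o(1)$ is uniform in $k$. Since $r=2k$, the theorem follows. ∎

## Appendix C: Proof of Theorem 3

### 1. From a rational filter to a walk

A *filter of order $k$* is a function

$$F(x)=F_\infty+\sum_{j=1}^k\Big(\frac{c_j}{x-p_j}+\frac{\bar c_j}{x-\bar p_j}\Big),\qquad F_\infty\in\mathbb R,\quad p_j\notin\mathbb R,$$

with $0\le F\le1$ on the real line. We associate with it

$$L_F(x)=\sum_{j=1}^k\frac{2|c_j|}{|x-p_j|^2}.$$

**Lemma 3.** *Fix a filter $F$ of order $k$, signs $\sigma_v=\pm1$, and numbers $L\ge1$ and $0<\varepsilon\le1$. There is a walk with $k$ slots on the star with the following property. Suppose that*

$$F(x_{v^*})\le\frac{\varepsilon^2}{\sqrt n},\qquad F(x_u)\ge\frac12\quad(u\ne v^*),\qquad L_F(x_v)\le L\quad(v\in V).\tag{C1}$$

*Put $S=n^{-1/2}\sum_{u\ne v^*}\sigma_u/F(x_u)$. Then, at time $t=\lceil\pi L\sqrt n/(4\varepsilon^3)\rceil$,*

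$$1-P_t(v^*)\le C\varepsilon^2(1+|S|)^2.$$

*Proof.* Put $\gamma=\varepsilon^2/L$ and $\omega=\varepsilon\gamma/\sqrt n$, so that $t=\lceil\pi/(4\omega)\rceil$.

*The walk.* In each slot, choose a basis in which $Y=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Let

$$B=\bigoplus_{j=1}^k\begin{pmatrix}0&-p_j\\-\bar p_j&0\end{pmatrix}.$$

Choose $\beta_v\in\mathcal H_v$ whose two entries $\beta',\beta''$ in slot $j$ satisfy $|\beta'|=|\beta''|=\sqrt{|c_j|}$ and $\beta'\overline{\beta''}=-\sigma_vc_j$. Inverting the $2\times2$ blocks shows that, for real $x$,

$$\sigma_vF_\infty-\beta_v^\dagger(B+xY)^{-1}\beta_v=\sigma_vF(x),\qquad\|(B+xY)^{-1}\beta_v\|^2=L_F(x).\tag{C2}$$

Define the Hermitian operators

$$H_{\rm leaf}=\bigoplus_v\begin{pmatrix}\gamma\sigma_vF_\infty&\sqrt\gamma\,\beta_v^\dagger\\\sqrt\gamma\,\beta_v&B\end{pmatrix},\qquad H_{\rm c}=\omega\sum_v\big(|0\rangle\langle v|+|v\rangle\langle0|\big).$$

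The block indexed by $v$ acts on $\mathbb C|v\rangle\oplus\mathcal H_v$, and $H_{\rm leaf}|0\rangle=0$. The walk is

$$U=\mathcal C(H_{\rm c})\,\mathcal C(H_{\rm leaf})\,\mathcal C(X),\qquad\Phi=|0\rangle .$$

It has the form (3) and the local structure described in Sec. IV. We recommend $v$ when the walker is found in $\mathbb C|v\rangle\oplus\mathcal H_v$, and an arbitrary arm when it is found in $|0\rangle$.

*Eliminating the slots.* Put

$$\gamma_v=\gamma\sigma_vF(x_v),\qquad\zeta_v=-\sqrt\gamma\,(B+x_vY)^{-1}\beta_v,\qquad b_v=|v\rangle+\zeta_v .$$

By Eq. (C2), $\|\zeta_v\|\le\varepsilon$ and $H_{\rm leaf}b_v=\gamma_v|v\rangle-X\zeta_v$. With $\xi_v=(I-iX)\zeta_v$, we obtain

$$\mathcal C(X)\big[(1-i\gamma_v)|v\rangle+\xi_v\big]=(I-iH_{\rm leaf})b_v,$$

$$(I+iH_{\rm leaf})b_v=(1+i\gamma_v)|v\rangle+\xi_v .$$

Thus the leaf changes the phase of its edge state and returns the catalyst $\xi_v$ unchanged.

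On $\mathcal H_0$, define

$$\Gamma=\sum_v\gamma_v|v\rangle\langle v|,\qquad E=I-i\Gamma+\sum_v\xi_v\langle v| .$$

The vectors $\xi_v$ are mutually orthogonal, so $\|E\chi-\chi\|\le3\varepsilon\|\chi\|$. The preceding identities give, for every $\chi\in\mathcal H_0$,

$$(U-I)E\chi=\big[\mathcal C(H_{\rm c})(I+i\Gamma)-(I-i\Gamma)\big]\chi=2i(I-iH_{\rm c})^{-1}(H_{\rm c}+\Gamma)\chi.\tag{C3}$$

*The resonance.* Let $\chi_0=|0\rangle-\sum_{u\ne v^*}(\omega/\gamma_u)|u\rangle$. By Eq. (C1), $\|\chi_0-|0\rangle\|\le2\varepsilon$ and $|\gamma_{v^*}|\le\varepsilon\omega$. Direct calculation gives

$$(H_{\rm c}+\Gamma)\chi_0=\omega|v^*\rangle-\omega\varepsilon S|0\rangle,\qquad(H_{\rm c}+\Gamma)|v^*\rangle=\omega|0\rangle+\gamma_{v^*}|v^*\rangle .$$

Write $\eta=\varepsilon(1+|S|)$ and $\chi_\pm=\chi_0\pm|v^*\rangle$. Then

$$(H_{\rm c}+\Gamma)\chi_\pm=\pm\omega\chi_\pm+O(\omega\eta),$$

where the error is measured in norm with an absolute constant. Since $\omega\le\|H_{\rm c}\|=\varepsilon\gamma\le\varepsilon$, Eq. (C3) implies

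$$UE\chi_\pm=e^{\pm2i\omega}E\chi_\pm+O(\omega\eta).$$

By unitarity, the errors at most add up over $t$ steps. As $2\omega t=\pi/2+O(\varepsilon)$, we get

$$U^t(|0\rangle\pm|v^*\rangle)=\pm i(|0\rangle\pm|v^*\rangle)+O(\eta).$$

Adding the two equations gives $U^t|0\rangle=i|v^*\rangle+O(\eta)$, which proves the lemma. ∎

For independent uniform signs, $\mathbb ES^2\le4$. From now on, $\varepsilon$ is a small absolute constant, chosen so that the failure probability is at most $0.01$ whenever $\mathbb ES^2\le16$.

### 2. A randomly placed flat filter

Put $b=\Delta/3$, choose $y_0$ uniformly in $[-1,1]$, and choose independent uniform signs. We use the Butterworth filter [17]

$$F(x)=\frac{(x-y_0)^{2k}}{(x-y_0)^{2k}+b^{2k}} .$$

Its poles form $k$ nonreal conjugate pairs on the circle $|p-y_0|=b$. Each residue has modulus $b/(2k)$. Hence

$$L_F(x)\le\frac b{(|x-y_0|-b)^2}.$$

With probability at least $\varepsilon b\,n^{-1/(4k)}/4$, we have

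$$|x_{v^*}-y_0|\le\tfrac12\varepsilon b\,n^{-1/(4k)} .$$

On this event, $F(x_{v^*})\le\varepsilon^2/\sqrt n$. By Eq. (2), every other arm has $x_{v^*}-x_u\ge3b$, so $|x_u-y_0|\ge2b$ and $F(x_u)\ge1/2$. Thus Eq. (C1) holds with $L=12/\Delta$, and Lemma 3 proves Eq. (6).

For the protocol, make $O(n^{1/(4k)}/\Delta)$ independent runs. With probability at least $5/6$, the best arm is among their recommendations.

A run of length one can sample an ordinary reward of arm $v$. Let $|e\rangle\in\mathcal H_v$ be a unit eigenvector of $I_k\otimes Y$, start in $(|0\rangle+|e\rangle)/\sqrt2$, and take $W=I$ in Eq. (1). A test for the initial state then fails with probability $\sin^2\theta_v=q_v$.

Take $O(\Delta^{-2}\log n)$ such samples of each recommended arm, and return the arm with the highest empirical mean. By Hoeffding's inequality, the overall success probability is at least $2/3$. The total length is as claimed. ∎

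## Appendix D: Proof of Theorem 4

We use a product with geometrically spaced zeros, in the manner of Newman [18]. Put

$$\ell=\lceil\log_2(1/\Delta)\rceil,\qquad m=\lceil\log_9(\sqrt n/\varepsilon^2)\rceil,\qquad k=m(\ell+1),$$

and define

$$N(x)=\prod_{j=0}^\ell(2^{-j}+x)^{2m},\qquad\mathcal B(x)=\frac{N(-x)}{N(x)},\qquad F(x)=\frac{N(-x)}{N(x)+N(-x)} .$$

On the real line, $0\le F\le1$ and $F(x)+F(-x)=1$.

For $x\in[\Delta,1]$, every ratio $|2^{-j}-x|/(2^{-j}+x)$ is at most one, and at least one of them is at most $1/3$. Therefore

$$F(x)\le\mathcal B(x)\le9^{-m}\le\frac{\varepsilon^2}{\sqrt n},\qquad F(-x)\ge1-\frac{\varepsilon^2}{\sqrt n}.\tag{D1}$$

Next we locate the poles of $F=\mathcal B/(1+\mathcal B)$. For real $\lambda$,

$$\mathcal B(i\lambda)=e^{-i\vartheta(\lambda)},\qquad\vartheta(\lambda)=4m\sum_{j=0}^\ell\arctan(2^j\lambda).$$

The odd function $\vartheta$ increases strictly from $-2\pi k$ to $2\pi k$. Hence $\mathcal B=-1$ at $2k$ distinct nonzero points $\pm i\lambda_1,\dots,\pm i\lambda_k$. The denominator of $F$ has degree $2k$, so these are all the poles, and they are simple.

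The residue at $\pm i\lambda_j$ is $\mathcal B/\mathcal B'=-1/\vartheta'(\lambda_j)$, a negative number $c_j$. Since $F(\infty)=1/2$, the function $F$ is a filter of order $k$, and

$$F(x)=\frac12-\sum_{j=1}^k\frac{2|c_j|\,x}{x^2+\lambda_j^2}=\frac12-xL_F(x).$$

It follows that $L_F(x)\le1/(2|x|)$.

By Eq. (2), a $\Delta$-separated instance has $x_{v^*}\ge\Delta$ and $x_u\le-\Delta$ for all $u\ne v^*$. Thus Eq. (C1) holds with $L=1/(2\Delta)$.

Choose alternating signs. Then $|\sum_{u\ne v^*}\sigma_u|\le2$, and Eq. (D1) gives $|1/F(x_u)-1|\le2\varepsilon^2/\sqrt n$. Consequently $|S|\le4$. Lemma 3 yields $P_t(v^*)\ge0.99$ at time $t=O(\sqrt n/\Delta)$, with $k=O(\log n\log(1/\Delta))$ slots. ∎
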